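# Consensus, With and Without the Truth

Claude

*Autonomous unpublished manuscript*

Peirce defined truth as the opinion on which all inquirers are fated to agree. Kelly and Glymour formalized his notion of convergence and asked when inquiry can converge to the truth in the ordinary sense. We ask when there is a fated opinion at all. A learner *settles* if it converges, sentence by sentence, to a complete theory that is right about the universal laws. It *reaches consensus* if that theory is also independent of the presentation of the data. We show that under ∀∃ background knowledge settlement can always be turned into consensus, and that this fails for first-order knowledge in general. We then classify all universal background theories in finite relational vocabularies. Consensus is attainable exactly when the possible worlds divide into boundedly many indiscernible sequences. The final opinion is then unique, one effective method finds it, and it is guaranteed to be true exactly when the order of these sequences can be dispensed with. In each vocabulary a single ∃∀ sentence is a complete test for both properties. The classification is decidable for finitely axiomatized theories, and it determines the growth rate of the number of retractions that inquiry requires.

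## 1. Introduction: The Final Opinion and Formal Learning Theory

> Hence, the sole object of inquiry is the settlement of opinion. We may fancy that this is not enough for us, and that we seek, not merely an opinion, but a true opinion. (Peirce 1877)

Kelly and Glymour (1989) drew from Peirce the criterion of *AE* convergence, on which every sentence is eventually given its correct truth value, though perhaps not all by any one time. They showed that the criterion can be met in monadic languages, and that one binary predicate puts it out of reach. But the criterion measures the limit of inquiry against a truth given in advance, whereas Peirce meant the limit to define the truth. A Peircean may reply that he promised only that every question would be settled, and settled in the same way for everyone. When can that promise be kept? And when it is kept, is the agreed opinion true?

An example shows that these questions differ. Suppose the world is known to be linearly ordered, and consider an inquirer who always conjectures that the things examined so far are all there are. In any infinite world his opinion on each sentence converges, however the data arrive, and he is right in the limit about every universal law. He also concludes that there is a first thing and a last thing, and that no interval is densely ordered. Everyone who uses his method agrees, even if the world is the rational line. We shall see that every method that secures consensus reaches the same conclusions. We shall also see that, under universal relational laws, order is the *only* source of such a gap between consensus and truth.

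The learning of truth is well understood one sentence at a time. The truth value of a sentence can be found in the limit over the countable models of a theory just in case the theory makes it equivalent both to an ∃∀ sentence and to an ∀∃ sentence (Osherson, Stob and Weinstein 1991; see also Kelly 1996). That criterion does not describe the theories for which all sentences pass the test, and it does not concern convergence to falsehoods. The closest treatment of false limits known to us is that of Lauth (1995), who obtains convergence to complete theories consistent with the data. We require more: the limit must retain the laws that the data never refute. This requirement is what makes a final opinion hard to achieve.

## 2. Concepts of Settlement

We use the setting of Kelly and Glymour (1989), which derives from Osherson and Weinstein (1986). Fix a first-order language with identity over a finite vocabulary. Structures are finite or countably infinite. A *basic* formula is an atomic formula or its negation. An *environment* for a structure $R$ is an $\omega$-sequence $e$ listing exactly the basic formulas that $R$ satisfies under some assignment of the variables $x_1,x_2,\ldots$ onto its domain. We write $e_n$ for the first $n$ entries of $e$, and $SEQ$ for the set of finite sequences of basic formulas. For $\sigma\in SEQ$, the sentence $\exists\sigma$ is the existential closure of the conjunction of $\sigma$. A *learner* maps $SEQ$ to recursively axiomatizable theories.

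**DEFINITION 1.** Learner $f$ *stabilizes on* sentence $s$ in $e$ iff the truth value of "$f(e_n)\models s$" is eventually constant. It *converges to* a complete, consistent, deductively closed theory $\Theta$ on $e$ iff for each $s$ and all but finitely many $n$, $f(e_n)\models s$ just in case $s\in\Theta$.

Convergence alone is cheap, since a learner may hold one opinion regardless of the data. The universal sentences, however, can always be decided correctly in the limit (Kelly and Glymour 1989, Proposition 4). We ask that a learner not give up this achievement in order to settle the remaining questions. Let $T$ be a background theory.

**DEFINITION 2.** A complete theory is *adequate to* a model $R$ of $T$ iff it includes $T$ and its universal sentences are exactly those true in $R$.

**DEFINITION 3.** Learner $f$ *settles* $T$ iff on each environment for each model $R$ of $T$ it converges to a theory adequate to $R$. It *reaches consensus* on $T$ iff, in addition, the limit is the same on all environments for $R$. It *AE identifies* $T$ iff the limit is always the complete theory of $R$. It *EA identifies* $T$ iff, on each such environment, all but finitely many of its conjectures axiomatize the complete theory of $R$.

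Let $[S]$, $[C]$, $[AE]$ and $[EA]$ be the classes of theories for which there is a learner of the respective kind. Then
$$[EA]\subseteq[AE]\subseteq[C]\subseteq[S].$$

A finite structure is characterized up to isomorphism by an existential sentence together with a universal one. So *a learner that settles $T$ converges to the truth in every finite model of $T$.*

We shall often use a form of Gold's (1967) diagonal argument. Call a family of substructures of $R$ *cofinal* if each finite subset of $R$ is included in some member.

**LEMMA 1.** Let $\mathcal A_1,\mathcal A_2,\ldots$ be cofinal families of substructures of $R$, and let $Q_1,Q_2,\ldots$ be properties of theories. Suppose that on each environment for each member of $\mathcal A_i$, all but finitely many conjectures of $f$ have $Q_i$. Then there are an environment $e$ for $R$ and stages $n_1<n_2<\cdots$ such that $f(e_{n_i})$ has $Q_i$.

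*Proof.* Build $e$ and its assignment $h$ by finite steps. At step $i$, extend $h$ so that its range contains the first $i$ elements of $R$ and its domain contains the variables of the first $i$ atomic formulas. Append these formulas or their negations, whichever are satisfied. Choose $A\in\mathcal A_i$ including the range of $h$. The data so far begin an environment for $A$, under an assignment extending $h$. Follow that environment until the conjecture has $Q_i$, and extend $h$ to the variables so introduced. Q.E.D.

## 3. Settlement and Consensus Compared

Peirce hoped both that each inquirer would settle and that all would agree. For a broad class of background theories the second hope adds nothing to the first. Function symbols are permitted in this section.

**THEOREM 1.** If $T$ has ∀∃ axioms and $T\in[S]$, then $T\in[C]$. Indeed, the limit can be made to depend only on the universal sentences true in the world.

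The idea is to disregard what the given learner says about the actual data, and to ask what it would say about a canonical presentation of a world with the same laws. The presentation is built from locking sequences, in the manner of Blum and Blum (1975).

*Proof.* Let $f$ settle $T$, let $R\models T$, and put $D=\{\sigma\in SEQ: R\models\exists\sigma\}$. Call an $\omega$-sequence $e$ *generic* if its initial segments lie in $D$ and:

1. each atomic formula or its negation occurs in $e$, and each term is equated in $e$ with some variable;
2. for each $\tau\in D$, some substitution of variables for variables carries all members of $\tau$ to members of $e$;
3. for each axiom $\forall\bar x\exists\bar y\,\psi$ of $T$ and each tuple $\bar x'$ of variables, some initial segment of $e$ entails $\psi(\bar x',\bar y')$ for some variables $\bar y'$.

These are countably many requirements. Any $\sigma\in D$ can be extended within $D$ to meet any one of them: satisfy $\sigma$ in $R$, and name the elements needed by fresh variables. So every member of $D$ begins a generic sequence.

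By (1), a generic $e$ is an environment for the structure formed by the variables modulo the identities in $e$. By (3), this structure is a model of $T$. By (2), and because the initial segments of $e$ lie in $D$, it satisfies the same existential sentences as $R$. Hence $f$ converges on $e$ to a theory adequate to $R$.

Say that $\sigma$ *locks* $s$ in $D$ if $\sigma\in D$ and $f(\tau)\models s$ for every $\tau\in D$ extending $\sigma$. For every $s$, each $\sigma\in D$ has an extension that locks $s$ or $\neg s$. Otherwise we could build a generic sequence on which $f$ infinitely often fails to entail $s$ and infinitely often fails to entail $\neg s$.

Enumerate $SEQ$, and enumerate the sentences as $s_1,s_2,\ldots$. Let $\sigma_0$ be empty, and let $\sigma_i$ be the first extension of $\sigma_{i-1}$ that locks $s_i$ or $\neg s_i$. Let $t_i$ be $s_i$ if $\sigma_i$ locks $s_i$, and $\neg s_i$ otherwise. On a generic extension of $\sigma_i$, the learner $f$ converges to an adequate theory containing $t_1,\ldots,t_i$. Hence the $t_i$ together axiomatize a complete, consistent theory $\Theta_D$ adequate to $R$. It depends only on $D$.

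Now define $g$. Given $e_n$, put $D_n=\{\sigma:\exists e_n\models\exists\sigma\}$. Carry out the same recursion with $D_n$ in place of $D$, for $n$ steps or until no suitable extension exists. Conjecture the longest consistent initial segment of the resulting list of sentences.

On any environment for $R$, the sets $D_n$ increase to $D$. So for fixed $\sigma$ and $s$ and all large $n$, $\sigma$ locks $s$ in $D_n$ iff it does so in $D$. Only finitely many sequences precede $\sigma_i$ in the enumeration. By induction on $i$, the list therefore begins with $t_1,\ldots,t_i$ from some stage on. The conjectures are consistent, so $g$ converges to $\Theta_D$. Q.E.D.

The restriction on the axioms cannot be dropped.

**PROPOSITION 1.** Some theory consisting of ∀∃ axioms and one ∃∀ axiom belongs to $[S]-[C]$.

*Proof.* A monadic predicate divides things into red and blue. A binary predicate is required to be symmetric and irreflexive, to join only things of the same color, and to give nothing more than one partner. Call a thing without a partner *single*. Add ∀∃ axioms saying that there is at most one single of each color, and that if there are two singles then each color is infinite. The ∃∀ axiom says that there is a single.

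There is just one model $G$ with two singles. Let $R_{\rm red}$ and $R_{\rm blue}$ be the models with infinitely many pairs of each color and one single of the indicated color. These three models have the same finite substructures, and hence the same universal theory.

Let $f$ watch the first variable not yet seen to have a partner. Once its color is known, $f$ describes the finite model with one single of that color and with as many pairs of each color as the data entail. The watched variable is eventually fixed, and denotes a single. By the Ehrenfeucht–Fraïssé game, sentences of quantifier rank $q$ cannot distinguish among numbers of pairs of a color that are at least $q$. So $f$ converges to the truth except in $G$, where it converges to the theory of $R_{\rm red}$ or of $R_{\rm blue}$. Thus $f$ settles the theory.

Suppose $g$ reaches consensus, with limit $\Theta$ in $G$. Let $s$ say that some single is red. In $R_{\rm blue}$ the copies of $G$ are cofinal (omit one red thing), and so are the finite models of the theory in which $s$ is false. If $s\in\Theta$, Lemma 1 gives an environment for $R_{\rm blue}$ in which $g$ fails to stabilize on $s$. If $s\notin\Theta$, the same argument applies to $R_{\rm red}$. Q.E.D.

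## 4. Inquiry under Universal Laws

Throughout this section the vocabulary consists of finitely many predicates, $r\ge2$ bounds their arities, and $T$ is a set of universal sentences. We identify subsets with substructures. We write $\bar a\equiv\bar b$ when two tuples satisfy the same basic formulas.

**DEFINITION 4.** A *run* of a structure $M$ is a subset $J$, with a linear order on it, such that $(\bar a,\bar c)\equiv(\bar b,\bar c)$ whenever $\bar a,\bar b$ are increasing tuples of equal length from $J$ and $\bar c$ is a tuple from $M-J$. The *width* of $M$ is the least number of runs into which it can be partitioned. $T$ has *bounded width* iff the widths of its finite models are bounded.

The order of a run need not be named in the vocabulary. Runs come from Fraïssé's theory of chainability (Fraïssé 2000), and a partition into runs is a monomorphic decomposition in the sense of Pouzet and Thiéry (2013).

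**DEFINITION 5.** Two elements are *twins* iff exchanging them is an automorphism. A run is *symmetric* iff its members are all twins. $T$ is *essentially monadic* iff the number of twin classes in its finite models is bounded.

Being twins is an equivalence relation, and each twin class is a symmetric run in any order. Let $\rho_m$ say that there is a run with exactly $m$ elements. Since an atomic formula has at most $r$ arguments, $\rho_m$ is an ∃∀ sentence.

**THEOREM 2.** From the vocabulary one can compute a number $m$ such that the following hold for $\rho=\rho_m$ and every universal $T$.

(A) These are equivalent:

1. $T\in[S]$.
2. $T\in[C]$.
3. $T$ has bounded width.
4. Some learner stabilizes on $\rho$ in all environments for models of $T$, and does so correctly when the model is finite.

(B) These are equivalent:

1. $T\in[AE]$.
2. $T$ is essentially monadic.
3. Some learner stabilizes correctly on $\rho$ in all environments for models of $T$.

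(C) If $T\in[C]$, all learners that reach consensus on $T$ have the same limit in each model $R$. It is the theory of the structure obtained by partitioning $R$ into finitely many runs and giving each infinite run the order type $\omega+\omega^*$. One effective learner, independent of $T$, reaches this limit.

The cost of inquiry follows the same divisions. A learner *reverses* on $s$ at stage $n$ if exactly one of $f(e_n)$ and $f(e_{n+1})$ entails $s$. Let $\mu_T(q)$ be the least $b$ such that some learner settling $T$ reverses at most $b$ times on any sentence of quantifier rank at most $q$, in any environment for a model of $T$.

**THEOREM 3.** Each universal $T$ has the properties listed in exactly one row of the following table. For finite $T$, the row can be computed from the axioms.

| Finite models of $T$ | Best attainable | Growth of $\mu_T(q)$ | Example |
|---|---|---|---|
| Bounded size | $EA$ | Bounded | At most ten things |
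| Unbounded size, boundedly many twin classes | $AE$ | Order $q$ | Monadic logic |
| Unboundedly many twin classes, bounded width | Consensus | Order $2^q$ | Linear order |
| Unbounded width | Not even settlement | Undefined | An equivalence relation |

Part (C) of Theorem 2 supports Peirce's talk of *the* final opinion. Definition 3 requires agreement only among users of one method, yet all methods that meet the requirement agree with each other. The theorem also locates their bias. Kant's antinomies ask whether the world has a beginning and whether division comes to an end. (For divisibility as a learning problem, see Kelly 1996.) About each infinite run, the final opinion sides with Kant's theses against their antitheses, whatever the facts.

Part (B) is a converse to Kelly and Glymour's Proposition 7: whenever universal laws make the whole truth learnable, the worlds they allow are monadic in disguise. The same dividing line occurs in the theorem of Hodkinson and Macpherson (1988), by which a countable structure in such a vocabulary is determined up to isomorphism by its finite substructures iff it has finitely many twin classes. Finally, each of Kelly and Glymour's failures of *AE* identification occurs already at an ∃∀ sentence. Theorem 2 shows that one such sentence accounts for every failure under every body of universal relational laws.

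### 4.1. Runs

Three facts follow directly from Definition 4.

**(R1)** The trace of a run on a substructure is a run of that substructure. Conversely, an ordered subset is a run if its trace on each set of at most $2r$ elements is a run of that set.

**(R2)** A convex subset of a run is a run.

**(R3)** If $M$ is partitioned into runs, a partial map that sends each run into itself in a strictly increasing way is a partial isomorphism. (Move one run at a time.)

An *orientation* of a run $J$ is a basic formula $\varphi(\bar u,y,z,\bar v,\bar c)$, with parameters $\bar c$ outside $J$ and $|\bar u|+|\bar v|+|\bar c|\le r-2$, such that
$$\varphi(\bar u,a,a',\bar v,\bar c)\ \&\ \neg\varphi(\bar u,a',a,\bar v,\bar c)$$
holds for some, and hence every, increasing tuple $(\bar u,a,a',\bar v)$ from $J$. An orientation lets us define the intervals of a run.

**LEMMA 2.** Every nonsymmetric run $J$ of $M$ has an orientation. If $\varphi$ is an orientation and $(\bar u,a,a',\bar v)$ is increasing in $J$, then an element $w\ne a,a'$ of $M$ satisfies
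$$\varphi(\bar u,a,w,\bar v,\bar c)\ \&\ \neg\varphi(\bar u,a',w,\bar v,\bar c)$$
iff $w\in J$ and $a<w<a'$.

*Proof.* Take a finite substructure in which two members of $J$ are not twins. Exchanges of neighbors generate all permutations of the trace of $J$, so exchanging some two neighbors alters an atomic fact. That fact involves both neighbors, since $J$ is a run. Its other arguments lie in $J$ below them, in $J$ above them, or outside $J$. The fact or its negation gives an orientation.

If $a<w<a'$ in $J$, the displayed formula holds by the definition of an orientation. Otherwise, replacing $a$ by $a'$ while fixing $\bar u,w,\bar v,\bar c$ preserves the order of $J$, so the two instances of $\varphi$ have the same truth value. Q.E.D.

### 4.2. Positive Results

Define the learner $f^*$ as follows. Given $\sigma$, find the greatest $j$ such that $\sigma$ asserts or denies every atomic formula in $x_1,\ldots,x_j$. If $j\ge1$ and these data are consistent, they describe a finite structure, and $f^*$ conjectures a sentence characterizing it up to isomorphism. Otherwise $f^*$ conjectures the empty theory. This learner is effective. On an environment for $R$, it describes an increasing chain of finite substructures whose union is $R$.

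Let $\Theta(R)$ be the set of sentences true in all sufficiently large finite substructures of $R$, that is, in all those including some finite set that may depend on the sentence.

**PROPOSITION 2.** If $T$ has bounded width, then $f^*$ reaches consensus on $T$. Its limit in $R$ is $\Theta(R)$, which is the theory described in Theorem 2(C). If $T$ is essentially monadic, $\Theta(R)$ is the theory of $R$.

*Proof.* Let $k$ bound the width. By (R1) and König's lemma, any model $R$ can be partitioned into runs $J_1,\ldots,J_k$, some perhaps empty. Let $A,B\subseteq R$. By (R3), winning strategies for the $q$-round Ehrenfeucht–Fraïssé games between the orders $A\cap J_i$ and $B\cap J_i$ combine into one for $A$ and $B$. Finite linear orders with at least $2^q$ elements are equivalent in the $q$-round game to each other and to $\omega+\omega^*$ (Rosenstein 1982, ch. 6). Hence:

(\*) The truth value of a sentence of rank $q$ in a finite $A\subseteq R$ depends only on the $k$ numbers $\min(|A\cap J_i|,2^q)$.

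These numbers are constant for sufficiently large $A$. So $\Theta(R)$ is complete and consistent, and $f^*$ converges to it. A universal sentence true in $R$ holds in all its finite substructures, and one false in $R$ fails in all sufficiently large ones. So $\Theta(R)$ is adequate to $R$.

Form $R'$ by replacing each infinite $J_i$ with a copy of $\omega+\omega^*$. The atomic facts about a tuple of $R'$ are read from any tuple of $R$ arranged in the same way in the runs, which is unambiguous by (R3). The same strategies show that $R'$ agrees with all sufficiently large $A$ up to rank $q$. So $R'\models\Theta(R)$.

Suppose the finite models have at most $k$ twin classes. Then so does $R$, since a failure to be twins is witnessed by finitely many elements. Take the twin classes as the $J_i$. Their orders are arbitrary, so $R'\cong R$. In this case the games may also ignore the orders, and (\*) holds with $q$ in place of $2^q$. Q.E.D.

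**PROPOSITION 3.** If $T$ has bounded width, every learner that reaches consensus on $T$ has the limit $\Theta(R)$ in each model $R$.

*Proof.* Let $s\in\Theta(R)$. The finite substructures satisfying $s$ are cofinal, and the learner converges to the truth in each. By Lemma 1 its conjectures entail $s$ infinitely often on some environment for $R$. So its limit in $R$ includes the complete theory $\Theta(R)$. Q.E.D.

### 4.3. Negative Results

We must now produce, from the mere absence of a bound on width, a world in which one particular question cannot be settled. The worlds we use are very regular.

**DEFINITION 6.** A *pattern* is a structure $P$ on a set $F\cup(\omega\times K)$, with $F$ and $K$ finite and $K$ nonempty, such that for every strictly increasing partial map $p$ on $\omega$, the map fixing $F$ and sending $(t,j)$ to $(p(t),j)$ is a partial isomorphism. Its *rows* are the sets $\{t\}\times K$, its *columns* are the sets $\omega\times\{j\}$, and its *size* is $|F|+|K|$. The substructure $P[n]$ consists of $F$ and the first $n$ rows.

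A pattern is determined by $P[r]$, so there are only finitely many of each size. It is a model of $T$ iff $P[n]$ is for arbitrarily large $n$.

**DEFINITION 7.** An order on $\omega\times S$ is *uniform* iff the comparison of $(t,i)$ with $(t',j)$ depends only on $i$, $j$, and whether $t<t'$, $t=t'$ or $t>t'$. A nonempty $S\subseteq K$ is *loose* iff $\omega\times S$ is a run under some uniform order. A pattern is *tight* iff no $S$ is loose.

Patterns are almost multichainable structures in Pouzet's terminology (Pouzet 2006). Oudrar and Pouzet (2014) used Ramsey's theorem to find finite lists of unavoidable patterns for graphs and ordered structures with no finite monomorphic decomposition, and conjectured that such lists exist in general. The next proposition is a tool of that kind, and our use of Ramsey's theorem follows theirs. The property we need from it is tightness, which will control the truth value of $\rho$.

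**PROPOSITION 4.** From the vocabulary one can compute a number $D$ such that every universal $T$ of unbounded width has, among its models, a tight pattern of size at most $D$.

We first show that no run meets many blocks of a smallest partition into runs. Then we show that this fact has witnesses of bounded size. Ramsey's theorem arranges the witnesses into a pattern of infinite width, from which we remove the loose columns.

*Proof.* In Lemmas a and b, $M$ is a finite structure partitioned into as few runs as possible. We call these runs *blocks*.

**LEMMA a.** Each twin class meets fewer than $r$ blocks. Each run meets fewer than $3r$ blocks.

*Proof.* For the first claim we need only consider a twin class $I$ with at least $r$ members. Suppose $x\in I$ and $y\notin I$ are neighbors in a block, so that $\{x,y\}$ is a run. Given a tuple $\bar c$ of at most $r-2$ other elements, choose $x'\in I$ outside $x,\bar c$. Using alternately that $x,x'$ are twins and that $\{x,y\}$ is a run, we obtain
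$$(x,y,\bar c)\equiv(x',y,\bar c)\equiv(x',x,\bar c)\equiv(x,x',\bar c)\equiv(y,x',\bar c)\equiv(y,x,\bar c).$$
So $x$ and $y$ are twins, a contradiction. Thus $I$ is a union of blocks. Being a run, it is a single block, by minimality.

For the second claim, suppose a run $I$ meets at least $3r$ blocks. By the first claim it is not symmetric, so it has an orientation $\varphi$. Take $\bar u$ to be its first elements and $\bar v$ its last, and let $I'$ be the rest of $I$. Let $p\le r-2$ be the number of elements in $\bar u,\bar v,\bar c$. Refine the partition by making each of these a singleton and cutting its block at that point. By (R2), this gives a partition into runs with at most $2p$ additional blocks.

Suppose a block $J$ of the new partition contains $x\in I'$, and $a<x<a'$ with $a,a'\in I'-J$. All members of $J$ satisfy the same basic formulas over $\bar u,a,a',\bar v,\bar c$. By Lemma 2, therefore, $J$ lies in $I$ strictly between $a$ and $a'$.

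Let $J_0$ and $J_1$ be the new blocks containing the first and last members of $I'$. The preceding paragraph shows that every other new block meeting $I'$ is included in $I'$. It also shows that no member of $J_0$ or $J_1$ lies in $I'$ between two members of $I'-(J_0\cup J_1)$. So this last set is convex, and is a run. It is the union of at least $3r-p-2$ new blocks. Merging them saves at least $3r-p-3>2p$ blocks, contrary to minimality. Q.E.D.

Put $N=4r$. Say that a set $W$ *scatters* an $N$-element subset $X$ if, in the substructure $W$, no two members of $X$ are twins and no run includes $X$.

**LEMMA b.** There is a number $d$, computable from the vocabulary, with the following property. If $X$ consists of $N$ elements from distinct blocks and distinct twin classes of $M$, then some set of at most $d$ elements scatters $X$.

*Proof.* Form $Y$ by adding to $X$, for each pair of its members, the arguments of an atomic fact showing that they are not twins. For each basic formula $\psi(y,z)$ with parameters in $Y$, and distinct $a,a'\in X$, put
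$$I(\psi,a,a')=\{a,a'\}\cup\{w\in M:\psi(a,w)\ \&\ \neg\psi(a',w)\}.$$
It may be that $\psi$, read on distinct elements, fails to order this set as a run of $M$. If so, by (R1) some set of at most $2r$ elements witnesses the failure. Form $W$ by adding to $Y$ one such set for each triple $(\psi,a,a')$ that fails. The size of $Y$ and the number of triples have computable bounds, and hence so does the size of $W$.

Suppose a run $J$ of $W$ includes $X$. Its trace on $Y$ is not symmetric in $Y$, so $J$ has an orientation $\varphi$ with parameters $\bar c$ in $Y$. In the order of $J$, let $\bar u$ be the first members of $X$ and $\bar v$ the last. Let $a,a'$ be the least and greatest of the remaining members, of which there are more than $3r$. Put $\psi(y,z)=\varphi(\bar u,y,z,\bar v,\bar c)$.

By Lemma 2, the trace of $I(\psi,a,a')$ on $W$ is the interval $[a,a']$ of $J$. This interval is a run of $W$, and $\psi$ defines its order. So $W$ contains no witness against this triple, and $I(\psi,a,a')$ is a run of $M$. But it meets more than $3r$ blocks, contrary to Lemma a. Q.E.D.

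**LEMMA c.** If $T$ has unbounded width, some pattern of infinite width and of size at most $d$ is a model of $T$.

*Proof.* In a finite model of width $k$, choose one element from each block. By Lemma a, at least $k/r$ of these lie in distinct twin classes. By Lemma b, every $N$ of the latter are scattered by a set of at most $d$ elements. Being so scattered is a first-order property of $N$ elements. By compactness, some countable model of $T$ has an infinite subset $Z_0$ all of whose $N$-element subsets have this property. Order $Z_0$ in type $\omega$.

Given $Z_t$, let $X_t$ be its first $N$ elements, and let $W_t$ scatter $X_t$, with $|W_t|\le d$. By Ramsey's theorem, choose an infinite $Z_{t+1}\subseteq Z_t$, disjoint from $W_0\cup\cdots\cup W_t$, whose increasing $r$-tuples all satisfy the same basic formulas over that finite set.

List each $W_t$ without repetition, beginning with $X_t$. By Ramsey's theorem again, pass to a subsequence in which the lists have equal length and all concatenations of $r$ lists, taken in order, satisfy the same basic formulas. These formulas include identities. So each position in the lists is either constant or never repeats a value, and different positions never share a value. The union of the lists is therefore a pattern $P$ of size at most $d$, with the constant positions forming $F$. It is a model of $T$. Since the $X_t$ are disjoint, the first $N$ positions are columns. The choice of the $Z_t$ gives:

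(†) For each finite $C\subseteq P$, the members of all sufficiently late $X_t$, ordered as in $Z_0$, form a run of the substructure consisting of themselves and $C$.

Suppose $P$ is partitioned into finitely many runs. Choose an infinite set $H$ of rows on which each of the first $N$ columns stays within one run. These columns cannot all stay within the same run, since $W_t$ scatters $X_t$. So on $H$, two of them, $i$ and $j$, lie in different runs $J$ and $J'$.

We claim that $J$ is symmetric. Thinning $H$, and reversing $J$ if necessary, we may assume that $J$ orders these entries of column $i$ by their rows. If $J$ is not symmetric, take an orientation $\varphi$, with parameters $\bar c$. Choose an increasing tuple $(\bar u,a,a',\bar v)$ from column $i$, in rows of $H$ late enough for (†) to apply to $\bar c$. Leave a row of $H$ between those of $a$ and $a'$, and let $w$ be its entry in column $j$. Then $\varphi$ also orients the run given by (†), in which $a<w<a'$. So $w$ satisfies the formula of Lemma 2. Applying that lemma to $J$ gives $w\in J$, although $w\in J'$. This proves the claim. Likewise $J'$ is symmetric.

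Now let $x\in J$ and $x'\in J'$ be the entries of columns $i$ and $j$ in some row of $H$, and let $\bar c$ be any tuple of other elements. Choose $y<y'<y''$ from columns $i,j,i$ respectively, in sufficiently late rows of $H$. By symmetry, then (†), then symmetry,
$$(x,x',\bar c)\equiv(y,y',\bar c)\equiv(y',y'',\bar c)\equiv(x',x,\bar c).$$
So two members of some $X_t$ are twins, which is impossible. Q.E.D.

**LEMMA d.** A pattern of infinite width and size at most $d$ includes a tight pattern of size at most $rd$.

*Proof.* Suppose $S$ is loose in $P$. Let $E$ consist of $r$ elements of $\omega\times S$, and let $P'$ be the substructure on $F\cup E\cup(\omega\times(K-S))$.

First, $P'$ has infinite width. For suppose it is partitioned into finitely many runs. By (R2) we may assume that the members of $E$ are singleton runs. Each other run is then a run of $P$, because any $r$ or fewer parameters in the run $\omega\times S$ can be moved into $E$ without changing their relations to the rest of $P$. These other runs and $\omega\times S$ partition $P$, a contradiction. In particular $S\ne K$.

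Second, $P'$ is a pattern with fixed part $F\cup E$. Given a finite increasing map $p$ on rows, move $E$ within the run $\omega\times S$ to rows beyond the domain and range of $p$. Apply $p$, extended by the identity on those rows, and move $E$ back. Each step preserves the basic formulas true of the elements concerned.

Passing from $P$ to $P'$ reduces $|K|$ and does not increase $|F|+r|K|$. Repetition therefore ends in a tight pattern of the required size. Q.E.D.

Lemmas c and d prove Proposition 4, with $D=rd$. Q.E.D.

**PROPOSITION 5.** From the vocabulary one can compute $m\ge2r$ such that, in every tight pattern of size at most $D$, the finite substructures satisfying $\rho_m$ are cofinal, and so are those falsifying it.

Nature can show complete rows, in which there is no long run. She can then let one column get ahead, which creates a long run. Then she can let the other columns catch up, and begin again.

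*Proof.* Add to $P[n]$ the next $m$ entries of one column. They form a run of the resulting structure, by Definition 6. So the substructures satisfying $\rho_m$ are cofinal. It remains to choose $m$ so that no $P[n]$ satisfies $\rho_m$.

A run of $P[n]$ with $m$ elements has a convex part $J$, disjoint from $F$, with at least $(m-D)/(D+1)$ elements. Each row has at most $D$ elements. Color each pair of rows met by $J$ according to the columns in which $J$ meets the earlier and the later row, and the order that $J$ puts on these entries. The number of colors is bounded in terms of $D$. By the finite Ramsey theorem we can compute an $m$ that guarantees $2r$ rows all of whose pairs have the same color.

Then $J$ meets each of these rows in the same set $S$ of columns, and orders the entries uniformly. Extend this rule of comparison to $\omega\times S$. Any $2r$ elements of $P$ can be carried into $F$ and the chosen rows by an increasing map on rows. So the rule is a linear order, and by (R1) it makes $\omega\times S$ a run of $P$. This contradicts tightness. Q.E.D.

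Fix this $m$, and let $\rho=\rho_m$. Call a pattern *ordered* if it has just one column, that column is a nonsymmetric run in the order of the rows, and $F$ consists of the parameters of an orientation of it.

**PROPOSITION 6.** If $T$ has bounded width and is not essentially monadic, some ordered pattern is a model of $T$. Any $T$ with such a model also has a model $R$ in which $\rho$ is false, although $\rho$ holds in all sufficiently large finite substructures of $R$.

*Proof.* If the nonsymmetric runs in finite models had bounded length, bounded width would bound the number of twin classes. So there are arbitrarily long nonsymmetric runs. Such a run of length $n\ge r$, together with the parameters of an orientation, is a copy of $P[n]$ for an ordered pattern $P$. There are finitely many ordered patterns, so one occurs for arbitrarily large $n$ and is a model of $T$.

Let $R$ be like $P$, but with its column indexed by the rationals. It has the same finite substructures as $P$, so it is a model of $T$. A finite substructure containing at least $m$ rationals satisfies $\rho$, by (R1) and (R2).

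Suppose $R$ had a run with $m$ elements. Since $m\ge2r$ and $|F|\le r-2$, two neighbors in it would be rationals $a<a'$, and $\{a,a'\}$ would be a run. Choose rationals $\bar u<a<w<a'<\bar v$. The orientation holds of $(\bar u,a,w,\bar v,\bar c)$ and fails of $(\bar u,a',w,\bar v,\bar c)$. So $\{a,a'\}$ is not a run. Q.E.D.

### 4.4. The Classification

*Proof of Theorem 2.* In (A), Proposition 2 shows that 3 implies 2, and 2 trivially implies 1. A learner that settles is correct in finite models, so 1 implies 4. Suppose 3 fails. Propositions 4 and 5 give a model in which the finite substructures satisfying $\rho$ and those falsifying $\rho$ are both cofinal. Apply Lemma 1 to these two families alternately. Any learner correct about $\rho$ in finite models then fails to stabilize in some environment. So 4 fails.

In (B), Proposition 2 shows that 2 implies 1, and 1 trivially implies 3. Assume 3. Then $T$ has bounded width, by (A). If $T$ were not essentially monadic, Proposition 6 and Lemma 1 would give an environment in which $\rho$ is false but the learner's conjectures entail it infinitely often. So 2 holds.

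Part (C) follows from (A) and Propositions 2 and 3. Q.E.D.

*Proof of Theorem 3.* If the finite models have bounded size, there are no infinite models, and $f^*$ *EA* identifies $T$ with boundedly many changes of conjecture. Otherwise $T$ has an infinite model. Apply Lemma 1 to its finite substructures. A learner correct in these is led infinitely often to assert a finite bound on the number of things, so $T\notin[EA]$. (This is the argument of Kelly and Glymour's Proposition 11.) The rest of the second column is Theorem 2.

By (\*), the learner $f^*$ reverses at most $k2^q+1$ times on a sentence of rank $q$ when the width is at most $k$. It reverses at most $kq+1$ times when there are at most $k$ twin classes.

For the lower bounds, suppose a sentence alternates in truth value along a chain of $j$ finite models. The construction of Lemma 1, continued forever in the last model, forces $j-1$ reversals from any learner that settles $T$. In the second row, use models of sizes $1,\ldots,q-1$ and the sentence of rank at most $q$ saying that the number of things is odd and less than $q$.

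In the third row, take an ordered pattern $P$ with orientation $\varphi$, and put $p=|\bar u|+|\bar v|+|\bar c|$. Let $\beta_\ell$ say that there are distinct $\bar u,\bar v,\bar c$ such that $\varphi$ linearly orders the remaining things and that order has length $\ell$. By repeated bisection of intervals, $\beta_\ell$ can be written with rank $\log_2\ell+O(1)$. Among the $P[n]$ it holds precisely in the one with $\ell+p$ elements. The disjunction of the $\beta_\ell$ for even $\ell\le2^{q-O(1)}$ thus has rank at most $q$ and alternates at least $2^{q-O(1)}$ times.

Finally, let $T$ be finite. By Propositions 4 and 5 and the proof of Theorem 2, it belongs to the fourth row iff it has a tight pattern of size at most $D$ as a model. Failing that, it belongs to the third row iff it has an ordered pattern as a model. Failing that, it belongs to the second row iff it has an infinite model. By Ramsey's theorem, this holds iff it has as a model a pattern with one column and empty $F$ (Ramsey 1930). All these patterns can be listed through their restrictions $P[2r]$. Tightness and orientations can be checked in $P[2r]$, and a universal sentence with $n$ variables can be checked in $P[n]$. Q.E.D.

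Kelly and Glymour explained the learnability of monadic sentences by observing that they are Boolean combinations of verifiable ones. A similar explanation covers every case in which there is a final opinion.

**COROLLARY.** The following are equivalent:

1. $T$ has bounded width.
2. Each sentence $s$ is equivalent, on the finite models of $T$, to a Boolean combination $s^\circ$ of existential sentences.
3. The sentence $\rho$ is equivalent, on the finite models of $T$, to such a combination.

In that case $s$ belongs to the final opinion in $R$ iff $s^\circ$ is true in $R$.

*Proof.* Assume 1, with bound $k$. A finite structure partitioned into $k$ runs is determined by the lengths of the runs and its restriction to the first $r$ members of each. If two have the same restriction, and no run of the first is longer than its counterpart in the second, the first embeds in the second. Since $\omega^k$ has no infinite antichain (Dickson's lemma), neither do the finite models under embedding. So any class of finite models closed under extension has finitely many minimal members, and is defined among the finite models by an existential sentence.

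Let $U_j$ be the class of finite models including a chain $B_1\subseteq\cdots\subseteq B_j$ along which $s$ alternates, beginning with truth. Each $U_j$ is closed under extension, and $U_j$ is empty for large $j$ by (\*). A finite model satisfies $s$ iff the greatest $j$ for which it lies in $U_j$ is odd, taking $j=0$ if there is none. Otherwise the model could itself be appended to a longest chain. This proves 2, which implies 3.

A Boolean combination of existential sentences has the same truth value in $R$ as in all sufficiently large finite substructures of $R$. Hence 3 implies 1, by Propositions 4 and 5. The last assertion follows from the same observation. Q.E.D.

So the final opinion is the truth about a substitute question, one that can be answered by verification and refutation. The corollary is also a result in finite model theory, since every class of finite structures closed under isomorphism and substructure is the class of finite models of a universal theory. Gajarský et al. (2024) characterize the subgraph-closed classes of graphs on which formulas need only boundedly many quantifier alternations. The corollary concerns only the lowest level, and only sentences, but it covers every class closed under substructure in every finite relational vocabulary.

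## 5. Variations

### 5.1. Function Symbols

With identity and no background knowledge, a function symbol $g$ of positive arity already prevents settlement. Take infinitely many disjoint pairs $\{a,a'\}$, and let $g$ return $a$ whenever its first argument is $a$ or $a'$. Interpret any other functions as projections, and any constants within one pair. The finite substructures made of whole pairs are cofinal, and so are those containing some $a$ without its mate. The two kinds disagree on whether some fixed point of $x\mapsto g(x,\ldots,x)$ has no other preimage, so Lemma 1 applies. A predicate of two or more places allows the same construction with unmatched partners. Thus, for full languages with identity, Kelly and Glymour's negative results on *AE* identification remain negative when truth is replaced by settlement.

Theorem 1 applies to universal laws with function symbols, but we have not classified such laws.

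### 5.2. Identity and Infinite Worlds

The sentence $\rho$ uses identity to count the members of a run. Our negative results about settlement also use the possibility that the world is finite, although the world in which the learner is defeated is infinite. Dropping identity, or telling the learner that the world is infinite, gives problems that Theorem 2 does not cover. The axioms of infinity are existential, so in the second case Theorem 1 still shows that settlement and consensus coincide.

### 5.3. Summary

Under universal relational laws, much of Peirce's picture survives. If inquiry can settle every question, it can do so independently of the course of experience. All methods that achieve this agree, and an effective method is among them. But there is such an opinion only when the possible worlds consist of boundedly many runs, and it is reliably true only when those worlds are essentially monadic. Between the two conditions lie the ordered worlds, where inquirers can be fated to agree on something false.
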